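# Efficient Transfer Cannot Beat the Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what an agent can gain from a solved source task when the next task is known to lie within model distance $D$ of it. The Lipschitz analysis of Lecarpentier et al. (2021) implies that an optimal policy of the source loses at most $2D/(1-\gamma)$. We show that this bound is the limit of transfer for polynomial-time agents, even on sources that allow far better. Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, fix $\eta>0$, and let $1-\gamma$ and $D$ be small. For every polynomial-time agent, we build a tabular source with $S$ states and two actions, and a nearby task, in which the agent loses more than $(2-\eta)D/(1-\gamma)$ for $S^{1-\eta}$ steps. On the same source, an agent with unlimited computation brings the loss down to $\eta D/(1-\gamma)$ in *every* nearby task, after a number of steps independent of $S$. The constant 2 and the exponent 1 are both optimal.

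## 1 Introduction

In Lifelong Reinforcement Learning (RL), an agent meets tasks one after another and tries to reuse what it has learned. Lecarpentier et al. (2021) base this reuse on a distance between models, with respect to which optimal values are Lipschitz continuous. Their algorithm, Lipschitz RMax (LRMax), takes a prior bound $D$ on this distance and turns it into a margin of $D/(1-\gamma)$ around the source values. A comparison of two values is then uncertain by $2D/(1-\gamma)$.

As a statement about values, this margin is tight, since adding $D$ to every reward attains it. But such a shift leaves the optimal policy unchanged. One may therefore hope for a better method that inspects the source, works out which nearby tasks call for different behavior, and tests for those alone. For some sources a few trials would be enough, however many states there are.

We show that no efficient method can always exploit such sources. This covers every polynomial-time change to the distance, the bound or the exploration rule of LRMax, as well as methods that transfer models or policies. It holds although the source is an explicit table and every task can be solved efficiently once its model is known.

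We first state the lower bound together with the upper bounds that match it (Section 3). We then construct the source (Section 4). The main ingredient is a game in which a constant number of strategies are nearly optimal for *all* payoffs, and in which these strategies stay hard to find after many plays have been observed.

## 2 Background and Related Work

A task is a Markov Decision Process (MDP) $M=\langle R,T\rangle$ with $S$ states and $A$ actions. Rewards lie in $[0,1]$, the expected reward is $R_s^a$, and the transition probabilities are $T_{ss'}^a$. The discount factor is $\gamma$, and $H=1/(1-\gamma)$. We write $V^\pi_M$ for the value of a policy and $V^*_M$ for the optimal value.

Let $V_t$ be a learner's expected discounted return from step $t$ onward, given its history. Step $t$ is an *$\epsilon$-mistake* if $V_t<V^*_M(s_t)-\epsilon$. The PAC-MDP framework counts these steps (Strehl, Li, and Littman 2009). Without any source, a polynomial-time learner makes $\tilde O(SAH^6/\epsilon^2)$ of them with high probability (Szita and Szepesvári 2010). Abel et al. (2018) and Lecarpentier et al. (2021) seek to reduce the count by transferring upper bounds on the optimal Q-function.

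Feng, Yin, and Yang (2019) prove lower bounds for learning with a model that is close in total variation, and Wu et al. (2026) do so for source data with shifted dynamics. These bounds are statistical. They exhibit sources that no learner can exploit, whereas ours can be exploited almost at once.

Hardness is known for choosing a policy *without interaction*. Petrik, Chow, and Ghavamzadeh (2016) and Engelen et al. (2026) prove NP-hardness of robust regret criteria. The latter, like Lutz et al. (2026), also study small sets of policies. For interval costs, Kasperski and Zieliński (2026) prove constant-factor inapproximability of minimax regret. That static problem has a 2-approximation (Kasperski and Zieliński 2006). In our result the learners observe the target, and the ratio between their losses is arbitrarily large.

Kane et al. (2022) obtain a computational–statistical gap in RL from uniquely satisfiable formulas, using function approximation over exponentially many states. In supervised learning, gaps in sample complexity follow from cryptography (Decatur, Goldreich, and Ron 2000) and from worst-case hardness (Blanc et al. 2025).

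We borrow several tools. Section 4.1 uses the long code and its decoding (Bellare, Goldreich, and Sudan 1998; Håstad 2001), in the biased form of Dinur and Safra (2005). Section 4.4 uses a covering argument of the kind found in Ko (1983) and in Fortnow and Santhanam (2011).

## 3 Optimality of the Lipschitz Bound

We use the distance of Lecarpentier et al. (2021) and write $D$ for their prior $D_{\max}$.

**Definition 1.** Given a source $\bar M=\langle\bar R,\bar T\rangle$, let
$$D_{sa}(M\|\bar M)=|R_s^a-\bar R_s^a|+\gamma\sum_{s'}V^*_{\bar M}(s')\,|T^a_{ss'}-\bar T^a_{ss'}|.$$
The set of *admissible targets* is $\mathcal B=\{M: D_{sa}(M\|\bar M)\le D\text{ for all }s,a\}$.

**Definition 2.** A *transfer learner* receives $\gamma$, $D$ and the tables of $\bar M$, all rational. It then interacts with an unknown $M\in\mathcal B$ along one trajectory, starting from a state $s_0$. It may be randomized. It is *efficient* if it chooses its $t$-th action in time polynomial in $t$ and the input length.

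The Lipschitz analysis gives the following guarantee.

**Proposition 1 (Lipschitz bound).** *If $\bar\pi$ is optimal in $\bar M$, then $V^{\bar\pi}_M\ge V^*_M-2DH$ for every $M\in\mathcal B$.*

An efficient learner can thus avoid all $\epsilon$-mistakes when $\epsilon\ge2DH$. Our main result describes what can happen below this threshold.

**Proposition 2 (Limit of efficient transfer).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every $\eta\in(0,1)$ there are $\gamma_0<1$ and $D_0>0$ with the following property. Fix rational $\gamma\in[\gamma_0,1)$ and $D\in(0,D_0]$, and any efficient transfer learner. Then there are sources with two actions and arbitrarily large $S$ for which both statements below hold.*

*(a) For every $\delta\in(0,1)$, a computationally unbounded transfer learner achieves the following in every $M\in\mathcal B$. With probability at least $1-\delta$, its number of $\eta DH$-mistakes is*
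$$O_\eta\!\left(\frac{H}{D^2}\,\ln\frac1D\,\ln\frac2\delta\right).$$

*(b) There is an $M\in\mathcal B$ in which each step $t\le S^{1-\eta}$ of the efficient learner is a $(2-\eta)DH$-mistake with probability at least $1-\eta$. This target has the same transitions as $\bar M$ and deterministic rewards.*

Proofs are given in the Appendix. At every accuracy between $\eta DH$ and $(2-\eta)DH$, the source removes all dependence on $S$ for the unbounded learner. The efficient learner still makes a nearly linear number of mistakes. The constant 2 cannot be raised, by Proposition 1. The exponent cannot exceed 1, because learning from scratch makes $\tilde O(S)$ mistakes.

Part (a) allows the target to change transitions as well as rewards. The target in (b) changes only rewards, so it satisfies the prior with the two tasks in either order, as LRMax requires.

## 4 Construction of the Source Task

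Fix $p=1/\lceil30/\eta^2\rceil$ and $J=p^{-4}$. Constants and degrees of polynomials may depend on $p$. We write $[N]=\{1,\dots,N\}$, $\mu(r)$ for the mean of a function $r$ under a distribution $\mu$, and TV for total variation distance.

### 4.1 A Test for One Circuit

In the basic test, an agent sees a random question $u$ and gives an answer $\alpha$, and an outcome is then drawn. The agent can influence the law of the outcome appreciably only if a given Boolean circuit is satisfiable.

**Proposition 3 (Basic test).** *There are a finite answer set $\Lambda\ni0$, a polynomial $q$, and distributions $\nu_N$ on sets $\Omega_N$ of size $O(N)$ with the following property. For every circuit $\Psi$ and every $N\ge q(|\Psi|)$, one can compute in time $\mathrm{poly}(N)$ distributions $P^\Psi_{u,\alpha}$ on $\Omega_N$, for $u\in[N]$ and $\alpha\in\Lambda$. They satisfy $P^\Psi_{u,0}=\nu_N$ and:*

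*(i) From a satisfying assignment $w$, one can compute in time $\mathrm{poly}(N)$ answers $\alpha^\Psi_w(u)$ and a set $G^\Psi_w\subseteq\Omega_N$. This set has probability $p$ under $\nu_N$, and probability $1$ under $P^\Psi_{u,\alpha_w^\Psi(u)}$ for every $u$.*

*(ii) Suppose $\Psi$ is unsatisfiable, $u$ is uniform, and $\alpha$ is any randomized function of $u$. Then the law of $\omega\sim P^\Psi_{u,\alpha}$ is within $p$ of $\nu_N$ in TV.*

### 4.2 A Game with Few Useful Strategies

The basic test is not enough for Proposition 2(a). A satisfiable circuit may admit many ways of influencing the outcome, and finding the one that the target rewards could take many samples.

We therefore chain tests, so that each one checks that the previous answer was the prescribed one. Any other answer then pays off at one level at most. The remaining decision is when to stop giving prescribed answers, and the best time could depend on the agent's position. To remove this dependence, the position moves along an expander between tests.

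The game is built from circuits $\varphi_1,\dots,\varphi_L$ of description length $m$, where $L$ is a perfect square. Define *positions* and *claims* by
$$X_0=[L],\quad X_j=X_{j-1}\times[N_j],\qquad C_0=\{*\},\quad C_j=C_{j-1}^{\,k}\times\Lambda .$$
The $N_j$ are perfect squares chosen below. Each $X_j$ carries the $k$ expander permutations $\rho_1,\dots,\rho_k$ of Fact 2 in the Appendix, where $k$ is an absolute constant.

Each position $x$ and claim $c$ of the same level determine a circuit $\Phi_{x,c}$. At level 0, set $\Phi_{x,*}=\varphi_x$. For $y\in X_{j-1}$ and $\mathbf c=(c^1,\dots,c^k)\in C_{j-1}^k$, set
$$\Psi_{y,\mathbf c}(w)=\bigwedge_{i=1}^k\Phi_{\rho_i^{-1}(y),\,c^i}(w^i),\qquad
\Phi_{(y,u),(\mathbf c,\alpha)}(w)=\Psi_{y,\mathbf c}(w)\wedge\big[\alpha_w^{\Psi_{y,\mathbf c}}(u)=\alpha\big].$$
Here $w=(w^1,\dots,w^k)$ consists of disjoint blocks of variables. The bracket is the algorithm of Proposition 3(i), with $N=N_j$, written as a circuit in $w$.

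We take $N_j$ large enough for Proposition 3 to apply to every possible $\Psi_{y,\mathbf c}$ of level $j$. By induction on $j\le J$, the numbers $N_j$ can be chosen as polynomially bounded functions of $m$ alone. In particular, they do not depend on $L$.

**Definition 3 (The game).** Nature draws $x_0$ uniformly from $X_0$, and $c_0=*$. Level $j=1,\dots,J$ has five stages.

1. Nature draws $i\in[k]$ uniformly and sets $y_j=\rho_i(x_{j-1})$.
2. The agent chooses $\mathbf c_j\in C_{j-1}^k$ whose $i$-th entry is $c_{j-1}$.
3. Nature draws $u_j\in[N_j]$ uniformly.
4. The agent chooses $\alpha_j\in\Lambda$. Set $x_j=(y_j,u_j)$ and $c_j=(\mathbf c_j,\alpha_j)$.
5. With probability $1/(J-j+1)$, the game ends at the *exit* $(j,y_j,\omega_j)$, where $\omega_j\sim P^{\Psi_{y_j,\mathbf c_j}}_{u_j,\alpha_j}$.

Strategies may be randomized and history dependent. The positions do not depend on the strategy, and the exit level is uniform on $[J]$. In the analysis we may therefore let the agent play all $J$ levels, draw every $\omega_j$ without showing it, and pick the exit level independently afterwards.

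Let $Z$ be the set of exits and $\mu^\pi$ the exit law of a strategy $\pi$. Let $\bar\mu_x$ be the exit law when $x_0=x$ and every answer is $0$. Call a claim $c$ *true* at $x$ if $\Phi_{x,c}$ is satisfiable, and *false* otherwise.

**Proposition 4 (True and false claims).**

*(i) If $c_{j-1}$ is false, then $c_j$ is false. In that case, given the play before stage 3 of level $j$, the law of $\omega_j$ is within $p$ of $\nu_{N_j}$ in TV. Hence, if $\varphi_x$ is unsatisfiable, the exit law of every strategy given $x_0=x$ is within $p$ of $\bar\mu_x$.*

*(ii) Suppose each $\varphi_x$ has exactly one satisfying assignment. Then each position has exactly one true claim, and the agent can keep all its claims true. Doing so leads surely to a set $G\subseteq Z$ with $\bar\mu_x(G)=p$ for every $x$.*

*(iii) Each exit $z$ has a set $I(z)\subseteq[L]$ of size at most $k^J$, computable from $z$, $m$ and $L$. In case (ii), whether $z\in G$ can be decided in polynomial time from the circuits indexed by $I(z)$ and their satisfying assignments.*

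In case (ii), let $\pi_l$ be the strategy that makes true claims at levels $1,\dots,l$. At later levels it chooses the first allowed tuple and answers $0$.

**Proposition 5 (Few strategies suffice).** *Suppose each $\varphi_x$ has exactly one satisfying assignment. For every $r:Z\to[0,1]$ and every strategy $\pi$,*
$$\mu^\pi(r)\le\max_{0\le l\le J}\mu^{\pi_l}(r)+3p .$$

### 4.3 From the Game to an MDP

The source $\bar M$ repeats the game forever, using actions $0$ and $1$. A move of nature takes one step, in which the action is ignored. A choice of the agent is entered as a bit string of fixed length, one bit per step, with surplus strings mapped to a fixed option.

A state records the level, the stage, the current element of $X_{j-1}$ or $X_j$, and a constant amount of further data: the index $i$, the current claim or tuple, and the bits entered so far. The game starts at $s_0$ and ends within a constant number $h$ of steps.

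Let $\tau=h/p$. Each exit $z$ has a *corridor* of states $(z,t)$ for $1\le t<\tau$. If the game ends at $z$ after $t$ steps, the agent is placed in $(z,t)$. Both actions advance it along the corridor, and $(z,\tau-1)$ leads to $s_0$. A *pass* from $s_0$ back to $s_0$ thus takes exactly $\tau$ steps.

Action $1$ pays $0$ in corridors, and all other rewards are $1/2$. Hence $V^*_{\bar M}\equiv H/2$. The source is computable in time $\mathrm{poly}(L,m)$. For a constant $d$ and all large $m$,
$$L\le S\le L\,m^d. \tag{1}$$

Set $\gamma_0=1-p/\tau$ and $D_0=p/2$. Call a deterministic stationary policy *proper* if it plays $0$ in corridors. Every proper policy defines a strategy. Every $\pi_l$ is realized by a proper policy, because the true tuple depends only on $y_j$ and the true answer only on $x_j$. The next result says that each admissible target acts like a payoff function on the exits.

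**Proposition 6 (Values in admissible targets).** *Let $\gamma\ge\gamma_0$, $D\le D_0$ and $M=\langle R,T\rangle\in\mathcal B$. Put $\Gamma=\sum_{t=0}^{\tau-1}\gamma^t$ and*
$$r(z)=\frac12+\frac1{2D\Gamma}\sum_{t=h}^{\tau-1}\gamma^t\Big(R^0_{(z,t)}-\frac12\Big),\qquad v(\pi)=\frac H2+DH\big(2\mu^\pi(r)-1\big).$$
*Then $r$ takes values in $[0,1]$. For every state $s$ and every proper $\pi$,*
$$|V^\pi_M(s)-v(\pi)|\le5pDH,\qquad\Big|V^*_M(s)-\max_{\pi'\text{ proper}}v(\pi')\Big|\le5pDH .$$

Propositions 5 and 6 lead to Proposition 2(a): it is enough to try $\pi_0,\dots,\pi_J$ and keep the best.

### 4.4 A Hard Target Task

For uniquely satisfiable $\varphi_1,\dots,\varphi_L$, define the *planted target* as follows. It keeps the transitions and the zero rewards of $\bar M$. Each reward $1/2$ becomes $1/2+D$ in the corridors of exits in $G$, and $1/2-D$ elsewhere. This target lies in $\mathcal B$.

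Its rewards reveal information about the satisfying assignments. However, one pass concerns at most $k^J$ of the $L$ circuits. For a long time, most passes therefore start from a circuit about which nothing has been revealed.

**Proposition 7 (Hardness under interaction).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\gamma$, $D$, an efficient learner and an even integer $K\ge2$. Put $L=m^K$ and $n=\lfloor pL/k^J\rfloor$. For infinitely many $m$, there are uniquely satisfiable circuits $\varphi_1,\dots,\varphi_L$ of length $m$ such that, in the planted target, each of the learner's first $n$ passes exits in $G$ with probability at most $5p$.*

### 4.5 Refining the Lower Bound

The same construction gives two stronger forms of the result.

**Proposition 8.** *(i) Proposition 2 still holds if the efficient learner may read the target's exact model at $S^{1-\eta}$ adaptively chosen state–action pairs before it starts.*

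*(ii) Suppose that, for some $\beta>0$, circuit satisfiability has no circuit family of size $O(2^{m^\beta})$. Then $S^{1-\eta}$ can be replaced by $S/(\log S)^{O(1)}$ in Proposition 2(b).*

## 5 Conclusion

A prior $D$ on the model distance gives accuracy $2D/(1-\gamma)$ at no cost. We proved that an efficient agent may need nearly as many mistakes as learning from scratch to improve this accuracy by any fixed fraction. This occurs on sources where a constant number of policies serve every admissible target, so the obstacle is computational.

The result is conditional and worst-case, and the horizon it needs grows quickly as $\eta$ decreases. It leaves room for better methods on restricted classes of sources. It also concerns a single transfer. Whether the same cost can be forced at every task of a long sequence remains open.

# Appendix

## A Results Used in the Proofs

**Fact 1 (Label Cover; Arora and Safra 1998; Arora et al. 1998; Raz 1998).** For every $\theta>0$ there are finite alphabets $\Sigma_1,\Sigma_2$ and a polynomial-time map from circuits $\Psi$ to nonempty bipartite multigraphs, with a function $f_e:\Sigma_1\to\Sigma_2$ on each edge $e$. A labeling gives each left vertex a label in $\Sigma_1$ and each right vertex a label in $\Sigma_2$. It *satisfies* $e$ if $f_e$ maps the left label of $e$ to its right label. The map has two properties.

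- From $\Psi$ and a satisfying assignment, a labeling that satisfies every edge is computable in deterministic polynomial time. This is the usual constructive completeness of the reduction.
- If $\Psi$ is unsatisfiable, no labeling satisfies more than a fraction $\theta$ of the edges.

**Fact 2 (Gabber and Galil 1981; see Hoory, Linial, and Wigderson 2006, Section 8).** There is a constant $k$ such that, on any set $X$ whose size is a perfect square, one can compute in time $\mathrm{poly}(|X|)$ permutations $\rho_1,\dots,\rho_k$ with
$$\Big\|\frac1k\sum_i f\circ\rho_i\Big\|_2\le\frac12\|f\|_2\quad\text{for every mean-zero }f:X\to\mathbb R .$$
Means and norms refer to the uniform distribution. The constant $1/2$ comes from taking a fixed power of the Gabber–Galil graph.

**Fact 3 (Valiant and Vazirani 1986).** There is a randomized polynomial-time map on circuits that preserves unsatisfiability and turns each satisfiable circuit into a uniquely satisfiable one with inverse polynomial probability.

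Repeating this map and fixing its coins gives a standard consequence. If a polynomial-size circuit family accepts all uniquely satisfiable inputs and rejects all unsatisfiable ones, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.

## B Proof of Proposition 1

At each $(s,a)$, the one-step backups of $V^*_{\bar M}$ in $M$ and in $\bar M$ differ by at most $D_{sa}(M\|\bar M)\le D$. So the optimality operator of $M$ moves $V^*_{\bar M}$ by at most $D$ in sup norm, and so does the evaluation operator of $\bar\pi$ in $M$. Both are $\gamma$-contractions. Their fixed points $V^*_M$ and $V^{\bar\pi}_M$ therefore lie within $DH$ of $V^*_{\bar M}$. ∎

## C Proof of Proposition 3

Apply Fact 1 with $\theta=2p^3$. Let $q(|\Psi|)$ bound both $|\Psi|$ and the number $E$ of edges. Repeat each edge $\lfloor N/E\rfloor$ or $\lceil N/E\rceil$ times so that there are exactly $N$ edges, identified with $[N]$. Since $\lceil N/E\rceil\le2N/E$, no labeling satisfies more than a fraction $4p^3$ of them when $\Psi$ is unsatisfiable. Discard isolated vertices.

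Let $\Lambda=\Sigma_1\sqcup\{0\}$ and $\Omega_N=[N]\times2^{\Sigma_2}$. Under $\nu_N$, draw a uniform edge and, independently, a set $B\subseteq\Sigma_2$ that contains each symbol independently with probability $p$.

For $\alpha\in\Sigma_1$, the distribution $P^\Psi_{u,\alpha}$ is defined as follows. Draw $e$ uniformly among the edges with the same left endpoint as $u$. Draw $e'$ uniformly among the edges with the same right endpoint as $e$. Draw $B$ as above and output $(e',B\cup\{f_e(\alpha)\})$. If $u$ is uniform, then so are $e$ and $e'$.

(i) Compute a labeling that satisfies every edge. Let $\alpha_w^\Psi(u)$ be the left label of $u$. Let $G^\Psi_w$ consist of the pairs $(e',B)$ such that $B$ contains the right label of $e'$. The two probabilities are $p$ and $1$ by construction.

(ii) Fix $r:\Omega_N\to[0,1]$. For a right vertex $v$, let $r_v(B)$ be the average of $r(e',B)$ over the edges $e'$ at $v$. Put
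$$g_v(\sigma)=\mathbb E[r_v(B)\mid\sigma\in B]-\mathbb E[r_v(B)].$$
Writing $v(e)$ for the right endpoint of $e$, we have
$$\mathbb E\,r(\omega)-\nu_N(r)=\mathbb E\,g_{v(e)}(f_e(\alpha)). \tag{2}$$

The functions $\chi_\sigma(B)=(\mathbf 1\{\sigma\in B\}-p)/\sqrt{p(1-p)}$ are orthonormal and have mean zero. Also $\mathbb E[r_v\chi_\sigma]=g_v(\sigma)\sqrt{p/(1-p)}$. Bessel's inequality and $\mathrm{Var}(r_v)\le1/4$ give $\sum_\sigma4p\,g_v(\sigma)^2\le1$.

Now label all vertices independently. Give a right vertex $v$ the label $\sigma$ with probability at least $4p\,g_v(\sigma)^2$. Give a left vertex the answer to a uniformly random incident edge $u$, or an arbitrary label if that answer is $0$. An answer $0$ contributes nothing to the left side of (2), so we read $g_{v(e)}(f_e(0))$ as $0$.

Given its left endpoint, $e$ is independent of $(u,\alpha)$. The expected fraction of satisfied edges is therefore at least $4p\,\mathbb E\,g_{v(e)}(f_e(\alpha))^2$. It is also at most $4p^3$. By the Cauchy–Schwarz inequality, (2) has absolute value at most $p$. Taking $r$ to be an indicator function proves the claim. ∎

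## D Proof of Proposition 4

(i) The $i$-th conjunct of $\Psi_{y_j,\mathbf c_j}$ is $\Phi_{x_{j-1},c_{j-1}}$. If it is unsatisfiable, so are $\Psi_{y_j,\mathbf c_j}$ and $\Phi_{x_j,c_j}$. The circuit $\Psi_{y_j,\mathbf c_j}$ is fixed before $u_j$ is drawn, so Proposition 3(ii) applies conditionally.

If $\varphi_{x_0}$ is unsatisfiable, this holds at every level. The law of $(j,y_j)$ given $x_0$ does not depend on the strategy, and averaging gives the last assertion.

(ii) We show by induction that each position has one true claim and that its circuit has one satisfying assignment. This holds at level 0.

Suppose it holds at level $j-1$. Then $\Psi_{y,\mathbf c}$ is satisfiable only for the tuple $\mathbf c^*(y)$ of true claims at the positions $\rho_i^{-1}(y)$. Write $\Psi_y^*$ for this circuit. Its blocks of variables are disjoint, so it has exactly one satisfying assignment $w_y$. The only true claim at $(y,u)$ is then $(\mathbf c^*(y),\alpha^{\Psi_y^*}_{w_y}(u))$, and its only satisfying assignment is $w_y$.

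If $c_{j-1}$ is true, then $\mathbf c^*(y_j)$ is allowed at stage 2, so the agent can keep its claims true. Let
$$G=\{(j,y,\omega):\omega\in G^{\Psi^*_y}_{w_y}\}.$$
The two probability statements follow from Proposition 3(i).

(iii) Unrolling the recursion shows that $\Psi_y^*$ and $w_y$ are computed from at most $k^j$ of the original circuits and their assignments. Which ones are used depends only on the permutations. Let $I(z)$ be the set of their indices. ∎

## E Proof of Proposition 5

Let $b_j$ be the mean of $r(j,y_j,\cdot)$ under $\nu_{N_j}$. Define the *gain* at level $j$ as the mean of $r(j,y_j,\cdot)$ under $P^{\Psi_{y_j,\mathbf c_j}}_{u_j,\alpha_j}$, minus $b_j$. It lies in $[-1,1]$.

The number $\bar b=\frac1J\sum_j\mathbb E\,b_j$ does not depend on the strategy, and $\mu^\pi(r)$ equals $\bar b$ plus the average expected gain over the levels. When $c_j$ is true, the gain is a function $g_j(x_j)$ of the position alone. With $\bar g_j=\mathbb E\,g_j(x_j)$, we obtain
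$$\mu^{\pi_l}(r)=\bar b+\frac1J\sum_{j\le l}\bar g_j. \tag{3}$$

Consider any strategy $\pi$. By Proposition 4(i), the levels with true claims form an initial segment $1,\dots,\kappa$, where $\kappa$ is random. The gain at level $\kappa+1$ is at most 1. The event $j\ge\kappa+2$ says that $c_{j-1}$ is false, so it is decided before level $j$. On this event the conditional expected gain is at most $p$. Put $\xi_j=g_j(x_j)-\bar g_j$. Using (3),
$$\mu^\pi(r)\le\max_l\mu^{\pi_l}(r)+\frac1J\,\mathbb E\max_{0\le l\le J}\sum_{j\le l}\xi_j+\frac1J+p. \tag{4}$$

It remains to bound the middle term, which does not involve $\pi$. The positions form a Markov chain and each $x_j$ is uniform on $X_j$. For $f:X_j\to\mathbb R$, let $\tilde f(y)$ be the average of $f(y,u)$ over $u$. Then
$$\mathbb E[f(x_j)\mid x_{j-1}=x]=\frac1k\sum_i\tilde f(\rho_i(x)).$$
By Fact 2, this operator preserves mean zero and at least halves the norm of a mean-zero function. Since $\mathbb E\,\xi_j^2\le1$, it follows that $|\mathbb E\,\xi_j\xi_{j'}|\le2^{-|j-j'|}$.

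Split the levels into $p^{-2}$ consecutive blocks of length $p^{-2}$. The sum of the $\xi_j$ over a block has second moment at most $3p^{-2}$. Any prefix consists of whole blocks and part of one more block, and $|\xi_j|\le2$. Hence
$$\frac1J\,\mathbb E\max_l\sum_{j\le l}\xi_j\le p^4\big(p^{-2}\cdot\sqrt3\,p^{-1}+2p^{-2}\big)=\sqrt3\,p+2p^2 .$$
Since $p\le1/30$, the error in (4) is at most $\sqrt3\,p+2p^2+p^4+p\le3p$. ∎

## F Proof of Proposition 6

Since $V^*_{\bar M}\equiv H/2$, Definition 1 gives
$$|R^a_s-\bar R^a_s|\le D,\qquad\gamma\|T^a_s-\bar T^a_s\|_1\le2D/H .$$
The first inequality shows that $r$ takes values in $[0,1]$. Let $M'=\langle R,\bar T\rangle$. In its corridors the two actions have the same transition, and action 0 pays more because $D<1/4$. So $M'$ has a proper optimal policy.

*From $M$ to $M'$.* Let $W$ be either $V^*_{M'}$ or $V^\pi_{M'}$ with $\pi$ proper. Then $\|W-H/2\|_\infty\le DH$. The entries of $T^a_s-\bar T^a_s$ sum to zero, so
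$$\gamma\,|(T^a_s-\bar T^a_s)\cdot W|=\gamma\,|(T^a_s-\bar T^a_s)\cdot(W-H/2)|\le2D^2 .$$
By contraction, the corresponding value function of $M$ lies within $2D^2H\le pDH$ of $W$.

*Values in $M'$.* Let $\pi$ be proper and $U=V^\pi_{M'}-H/2$. Over one pass, the expected discounted sum of the rewards minus $1/2$ is within $Dh$ of $D\Gamma(2\mu^\pi(r)-1)$. Dividing this sum by $1-\gamma^\tau=\Gamma/H$ gives $U(s_0)$. Since $\tau/H\le p$, we have $\Gamma\ge\tau(1-\tau/H)\ge\tau/2$. Therefore
$$|V^\pi_{M'}(s_0)-v(\pi)|\le DHh/\Gamma\le2pDH .$$
From any other state $s$, the agent reaches $s_0$ after a fixed number $t<\tau$ of steps. Hence
$$|U(s)-U(s_0)|\le Dt+(1-\gamma^t)DH\le2D\tau\le2pDH .$$
Adding the three errors proves the first inequality. Maximizing over proper policies in $M'$ proves the second. ∎

## G Proof of Proposition 7

Suppose the statement fails. Then for all large $m$ and every list of uniquely satisfiable circuits, some pass $i\le n$ exits in $G$ with probability above $5p$. We build a circuit family as described after Fact 3.

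*A detectable event.* Fix the learner's whole random tape and its first $i-1$ passes. Let $\mu_{i,x}$ be the exit law of pass $i$, given that its initial position is $x$. Call $x$ *fresh* if it lies in none of the sets $I(z)$ for the exits $z$ of the earlier passes. Let $\mathcal E_{i,x}$ be the event that $x$ is fresh and $\mathrm{TV}(\mu_{i,x},\bar\mu_x)>p$.

Fix a list and its successful pass $i$, and let $x$ be uniform and independent of the past. Then $\mathbb E\,\mu_{i,x}(G)>5p$, so $\mu_{i,x}(G)>2p$ with probability at least $3p$. In that case the TV distance exceeds $p$, because $\bar\mu_x(G)=p$. The position $x$ fails to be fresh with probability at most $nk^J/L\le p$. Thus, for every list,
$$\sum_{i\le n}\frac1L\sum_{x\in[L]}\Pr(\mathcal E_{i,x})\ge2p .$$

Let $F$ be any nonempty set of uniquely satisfiable circuits of length $m$. Draw the entries of the list independently and uniformly from $F$. By averaging, some fixed pair $(i,x)$ has $\Pr(\mathcal E_{i,x})\ge2p/n$, where the probability now includes the choice of the list.

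*A one-sided test.* On an input circuit $\varphi$ of length $m$, proceed as follows.

1. Put $\varphi$ in slot $x$. Fill the other slots with random members of $F$, supplied together with their satisfying assignments. Build the source and draw the learner's tape.
2. Simulate the first $i-1$ passes. Reject if an exit $z$ with $x\in I(z)$ is reached. For any other exit, Proposition 4(iii) gives the corridor's rewards without using an assignment of $\varphi$.
3. Compute $\mu_{i,x}$ exactly. To do so, run the learner along every sequence of nature's moves in pass $i$ that starts from position $x$, stopping at the exit. There are polynomially many such sequences, since $J$ is constant. All rewards along them equal $1/2-D$.
4. Accept if and only if $\mathrm{TV}(\mu_{i,x},\bar\mu_x)>p$.

With its tape and past fixed, the learner plays some strategy of the game in step 3. By Proposition 4(i), the test never accepts an unsatisfiable $\varphi$, whatever the random choices.

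If $\varphi$ is uniform in $F$, the simulation matches the planted target until it rejects, and the test accepts exactly on $\mathcal E_{i,x}$. The transitions in step 2 can be sampled with polynomially many random bits and total error at most $p/n$. The acceptance probability is then at least $p/n$.

We can therefore fix the random bits, the other circuits and their assignments so that the test accepts at least a fraction $p/n$ of $F$. The result is a deterministic circuit of size $\mathrm{poly}(L,m)$, where the polynomial does not depend on $F$.

*Covering.* Start with $F$ equal to the set of all uniquely satisfiable circuits of length $m$. Build the test, remove the accepted members from $F$, and repeat. Since $|F|\le2^m$, nothing is left after $\lceil mn/p\rceil$ rounds. The disjunction of these tests has size $\mathrm{poly}(L,m)=\mathrm{poly}(m)$. It accepts every uniquely satisfiable input and no unsatisfiable one. By Fact 3, $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. ∎

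## H Proof of Proposition 2

Choose an even $K$ with $(K+d)(1-\eta)<K$, and take the sources given by Proposition 7. By (1), their sizes are unbounded and $S^{1-\eta}\le n/2$ for large $m$.

**(a)** By exhaustive search, the unbounded learner finds a list of uniquely satisfiable circuits that generates the source, together with their assignments. This gives it $\pi_0,\dots,\pi_J$. Fix $M\in\mathcal B$. Propositions 5 and 6 show that, for every state $s$,
$$V^*_M(s)\le\max_l v(\pi_l)+11pDH,\qquad|V^{\pi_l}_M(s)-v(\pi_l)|\le5pDH. \tag{5}$$

The learner runs each $\pi_l$ for $n_0$ consecutive blocks of $t_0$ steps, where
$$n_0=\Big\lceil\frac{1}{(pD)^2}\ln\frac{2(J+1)}\delta\Big\rceil,\qquad t_0=\Big\lceil H\ln\frac1{pD}\Big\rceil .$$
The discounted return of a block lies in $[0,H]$. Truncation changes its mean by at most $\gamma^{t_0}H\le pDH$. By (5), its conditional mean is therefore within $6pDH$ of $v(\pi_l)$, whichever state the block starts from.

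By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the average return of every $\pi_l$ is within $7pDH$ of $v(\pi_l)$. The learner then follows the policy with the largest average forever. By (5), its loss at every state is at most
$$(11+14+5)\,pDH\le\eta DH .$$
Only the first $(J+1)n_0t_0$ steps can be mistakes, which is the stated bound.

**(b)** Take the planted target. In Proposition 6 we have $r\ge1-h/(2\Gamma)\ge1-p$ on $G$, and $\pi_J$ always exits in $G$. So, for every $s$,
$$V^*_M(s)\ge H/2+DH-7pDH .$$

Let $\mathbf 1_t$ indicate that $s_t$ lies in the corridor of an exit in $G$. Put
$$Y_t=(1-\gamma)\,\mathbb E\Big[\sum_{t'\ge t}\gamma^{t'-t}\,\mathbf 1_{t'}\;\Big|\;\text{history at step }t\Big].$$
The reward at step $t'$ is at most $1/2-D+2D\,\mathbf 1_{t'}$. Hence $V_t\le H/2-DH+2DH\,Y_t$.

Every step $t'<n$ belongs to one of the first $n$ passes, so $\mathbb E\,\mathbf 1_{t'}\le5p$ by Proposition 7. For $t\le n/2$ and large $m$, this gives
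$$\mathbb E\,Y_t\le5p+\gamma^{n/2}\le6p .$$
By Markov's inequality, $Y_t\le\eta/4$ with probability at least $1-24p/\eta\ge1-\eta$. On that event,
$$V^*_M(s_t)-V_t\ge(2-7p-\eta/2)\,DH>(2-\eta)\,DH .\qquad∎$$

## I Proof of Proposition 8

(i) Take $n=\lfloor pL/(2k^J)\rfloor$, so that still $S^{1-\eta}\le n/2$ for large $m$. Outside the corridors, the planted target's model is determined by the source. A pair in the corridor of $z$ reveals at most whether $z\in G$.

In Appendix G, count the exits of all corridor pairs that were read among the earlier exits. There are at most $2n$ earlier exits in total, and they are independent of the next initial position. That position therefore fails to be fresh with probability at most $p$. The rest of the proof is unchanged.

(ii) Let the map of Fact 3 send length $m_0$ to length at most $m_0^{c}$ for large $m_0$. Choose $0<\beta'<\beta/c$ and take $L=4^{\lceil m^{\beta'}\rceil}$. The tests of Appendix G have size $\mathrm{poly}(L,m)=2^{O(m^{\beta'})}$.

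If the conclusion of Proposition 7 failed for this $L$, Fact 3 would give circuits of size $2^{o(m_0^\beta)}$ for satisfiability, contrary to the assumption. So the conclusion holds. Since $m\le(\log_2L)^{1/\beta'}$, inequality (1) gives $n/2\ge S/(\log S)^{O(1)}$. Appendix H then applies as written. ∎
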